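\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\men}{m_{\mathrm{en}}}
\newcommand{\mde}{m_{\mathrm{de}}}
\newcommand{\hU}{\widehat U}
\newcommand{\hW}{\widehat W}
\newcommand{\hV}{\widehat V}
\DeclareMathOperator{\cov}{Cov}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{setting}{Setting}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{notation}{Notation}
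\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Identifying Latent Instruments under Polynomial Mixing:\\ A Short Proof and a Necessary Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confounded genetic instrument may contain a valid latent component whose distribution is the same in every population. Huang, Robinson and Locatello (2026) state that, under polynomial mixing, an autoencoder with an invariance constraint recovers this component up to an affine map. Their theorem is false as printed: in a linear model with all moments finite, an autoencoder can satisfy every hypothesis and return an invalid instrument. We give a short, self-contained proof of the corrected theorem, using one comparison of degrees and one scalar cancellation. The printed hypotheses give the full conclusion unless the characteristic function of some learned coordinate vanishes on an interval, which cannot happen for bounded observations or Gaussian latent variables. We also determine exactly which shifts of the confounded component guarantee recovery for every distribution of the valid one.
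\end{abstract}

\section{Introduction}\label{sec:intro}

Mendelian Randomization estimates the effect of an exposure on an outcome by treating genetic variants as instruments. The estimate can be biased when ancestry influences both the variants and the outcome. \citet{huang2026} model this situation by writing the observed variants as $Z=f(W,V)$. The latent component $W$ is a valid instrument with the same distribution in all environments, and $V$ is a confounded component whose distribution changes.

Their main result, Theorem~3.1 of that paper, concerns a polynomial mixing function $f$. It asserts that if an autoencoder with a polynomial decoder reconstructs $Z$, then a block of its code with an invariant distribution is an affine function of $W$. The proof imports an affine identification theorem of \citet{ahuja2023}, partitions the resulting matrix into four blocks, and cancels independent random vectors from a distributional identity in two rounds. We shorten this argument and repair the cancellation, which is not valid in general.

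\subsection{Contributions and Overview}

We prove the identification theorem (Theorem~\ref{thm:main}) without importing any identifiability result. The proof follows a single coordinate of the code. A comparison of degrees shows that the coordinate is affine in $(W,V)$, whatever the width of the encoder, and one scalar cancellation removes $V$. A dimension count then gives perfect or partial identification, including for misspecified latent dimensions.

Our statement carries one condition that the printed statement lacks. Some such condition is unavoidable, because the printed statement has a counterexample (Example~\ref{ex:counter}). We allow either of two conditions. The first excludes only learned coordinates whose characteristic function vanishes on an interval. The second concerns $V$ alone, requires no modular structure, and is the weakest condition on $V$ that works for every distribution of $W$ (Proposition~\ref{prop:necessary}). It includes the case that the original argument does establish (Remark~\ref{rmk:original}). Section~\ref{sec:setup} describes the difficulty and the model, Section~\ref{sec:ident} states the results, and Appendix~\ref{app:proofs} contains the proofs.

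\subsection{Other Related Works}

\textbf{Identifiability with Polynomial Decoders.}
The comparison of degrees is due to \citet{ahuja2023}, who illustrate it with a scalar quadratic decoder. Their theorem is stated for an encoder of the true latent dimension whose image has an interior point. Here the decoder is assumed to have full column rank, so the idea applies directly to each coordinate and neither restriction is needed. The plan of first proving affinity and then using invariance coordinate by coordinate comes from \citet{ahuja2024}. The use of characteristic functions over a cover by modular blocks is taken from \citet{huang2026}. Related invariance principles are developed by \citet{yao2025} and, for linear factor models with environment-specific loadings, by \citet{gu2026}.

\textbf{Cancellation of Independent Summands.}
The failure of cancellation for convolutions is classical and goes back to Gnedenko and Khinchin; see \citet[Section~XV.2a]{feller1971}. Our counterexample places this phenomenon in the instrumental variable model. The remedies are familiar from deconvolution, where one excludes open sets of zeros \citep[e.g.,][Section~3.3]{lee2026} or assumes exponential tails \citep[e.g.,][]{evdokimov2012}.

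\section{Motivation and Problem Setup}\label{sec:setup}

\begin{notation}
Write $[K]=\{1,\dots,K\}$. For $v\in\bbR^q$ and $S\subseteq[q]$, the subvectors indexed by $S$ and by its complement are $v^S$ and $v^{-S}$. A superscript $(k)$ marks the environment, and we drop it from statements that hold in every environment. The characteristic function of $X$ is $\phi_X$, and $\deq$ denotes equality in law. Equalities of random variables and of $\sigma$-algebras hold up to null sets. Intervals have positive length.
\end{notation}

\subsection{The Issue with Cancellation}

Suppose $R+T_1\deq R+T_2$, with independent real summands on each side. Then $\phi_R\phi_{T_1}=\phi_R\phi_{T_2}$. Since $\phi_R$ is nonzero near the origin, $\phi_{T_1}=\phi_{T_2}$ near the origin. The proof in \citet{huang2026} passes from such a local equality to $T_1\deq T_2$. The following version of the classical example shows that this step can fail.

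\begin{example}\label{ex:classical}
Take a smooth, real, even function $\chi$ supported in $[-\frac12,\frac12]$ with $\int\chi^2=1$, and put
\[
g(x)\coloneqq\frac1{2\pi}\Big(\int\chi(s)e^{-isx}\,ds\Big)^2,
\qquad
\tilde g(x)\coloneqq g(x)(1+\cos 2x).
\]
Both functions are nonnegative and smooth, and they decay faster than any power. By Fourier inversion,
\[
\int e^{itx}g(x)\,dx=(\chi*\chi)(t)\eqqcolon\gamma(t),
\qquad
\int e^{itx}\tilde g(x)\,dx=\gamma(t)+\frac{\gamma(t-2)+\gamma(t+2)}2\eqqcolon\tilde\gamma(t).
\]
We have $\gamma(0)=1$ and $\gamma(t)=0$ for $|t|\ge1$. Hence $\tilde\gamma=\gamma$ on $[-1,1]$, both $g$ and $\tilde g$ are probability densities, and
\begin{equation}\label{eq:classical}
\gamma\,\tilde\gamma=\gamma^2\quad\text{on }\bbR,\qquad\text{although }\ \tilde\gamma(2)=\tfrac12\neq0=\gamma(2).
\end{equation}
\end{example}

\subsection{Problem Setup}

\begin{setting}\label{set:model}
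In each environment $k\in[K]$ we observe $Z^{(k)}=f(U^{(k)})\in\bbR^{d_z}$, where $f$ does not depend on $k$. The latent vector $U^{(k)}=(W^{(k)},V^{(k)})\in\bbR^p\times\bbR^q$ has a Lebesgue density, and
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item $W^{(k)}\indep V^{(k)}$ for every $k$;
\item the law of $W^{(k)}$ does not depend on $k$.
\end{enumerate}
\end{setting}

This is the part of Setting~2.1 of \citet{huang2026} that concerns $Z$, together with the density of $U$ required by their Definition~3.1. They also specify an exposure $D$, an outcome $Y$ and a confounder $H$, with $V$ dependent on $H$. They require $W$ to be a valid instrument: it is dependent on $D$, independent of $H$, and independent of $Y$ given $(H,D)$. These further requirements play no role in the proof, and Example~\ref{ex:counter} satisfies them.

\section{Identifying the Invariant Component}\label{sec:ident}

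We use the notions of identification introduced by \citet{huang2026}.

\begin{definition}[Identification]
A representation $\hW$ \emph{perfectly identifies} $W$ if $\sigma(\hW)=\sigma(W)$. It \emph{partially identifies} $W$ if it is nonconstant and $\sigma(\hW)\subsetneq\sigma(W)$.
\end{definition}

\subsection{Identifying $W$ under Polynomial Mixing}

An autoencoder is a pair of measurable maps $(\men,\mde)$. Write its code as $\hU=\men(Z)=(\hW,\hV)\in\bbR^{\hat p}\times\bbR^{\hat q}$. The reconstruction and invariance constraints are
\begin{align}
\mde(\hU^{(k)})&=Z^{(k)}&&\text{for all }k\in[K],\label{eq:rec}\\
\hW^{(k)}&\deq\hW^{(k')}&&\text{for all }k,k'\in[K].\label{eq:inv}
\end{align}
An \emph{injective polynomial of degree $L\ge1$} is a map $u\mapsto G\,\Phi(u)$, where $\Phi(u)$ lists all monomials in $u$ of degree at most $L$ and the coefficient matrix $G$ has full column rank.

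\begin{assumption}[Polynomial mixing]\label{ass:poly}
The map $f$ is an injective polynomial of degree $L$.
\end{assumption}

Call a pair of environments $k_1,k_2$ \emph{modular for} $S\subseteq[q]$ if $V^{-S}$ has the same law in both and is independent of $V^S$ in both. Every pair is modular for $S=[q]$.

\begin{assumption}[Modular variability]\label{ass:var}
There is a family $\cS$ of sets with union $[q]$ such that each $S\in\cS$ has a modular pair $k_1,k_2$ for which
\begin{equation}\label{eq:var}
b^\top V^{S,(k_1)}\deq b^\top V^{S,(k_2)}\quad\Longrightarrow\quad b=0.
\end{equation}
\end{assumption}

Assumption~3.2 of \citet{huang2026} implies this one. It asks for \eqref{eq:var} at every modular pair across which the law of $V^S$ changes, and for at least one such pair to exist.

\begin{theorem}[Identification of $W$, corrected]\label{thm:main}
Consider Setting~\ref{set:model} under Assumption~\ref{ass:poly}. Let an autoencoder satisfy \eqref{eq:rec} and \eqref{eq:inv}, with $\mde$ an injective polynomial of degree $L$. Suppose that at least one of the following holds:
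\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Assumption~\ref{ass:var} holds, and no coordinate of $\hW$ has a characteristic function that vanishes on an interval;
\item the only $\beta\in\bbR^q$ for which the characteristic functions of $\beta^\top V^{(1)},\dots,\beta^\top V^{(K)}$ all agree near the origin is $\beta=0$.
\end{enumerate}
Then there are $A\in\bbR^{\hat p\times p}$ and $a\in\bbR^{\hat p}$ such that
\[
\hW^{(k)}=AW^{(k)}+a\qquad\text{for all }k\in[K].
\]
If $\hat p\ge p$, and either $\hW$ has a density or $\hat q\le q$, then $A$ has full column rank and $\hW$ perfectly identifies $W$. If $\hat p<p$ and $\hW$ is nonconstant, then $\hW$ partially identifies $W$.
\end{theorem}

The idea of the proof is as follows. If $X$ is a coordinate of the code, then $X$ and $X^L$ are both polynomials of degree at most $L$ in $U$, so $X$ is affine in $U$. Across a modular pair, everything in $X$ except its $V^S$ term forms a single independent summand with a fixed law. Conditions (a) and (b) are two ways of justifying the removal of this summand.

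\begin{remark}\label{rmk:rank}
The proviso that $\hW$ has a density or $\hat q\le q$ is already implicit in \citet{huang2026}. Their Definition~3.1 supposes that the representation has a density. Their proof also treats the matrix from $U$ to $\hU$ as invertible, which gives $\hat q\le q$ when $\hat p\ge p$. We need only one of these two conventions. Example~\ref{ex:wide} shows that they cannot both be dropped.
\end{remark}

For many standard distributions the correction costs nothing. We say that $X$ has an \emph{exponential moment} if $\bbE e^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$.

\begin{corollary}[Sufficient conditions on the data]\label{cor:cases}
In Theorem~\ref{thm:main}, the requirement that (a) or (b) holds is met under Assumption~\ref{ass:var} in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $Z$ or $U$ has an exponential moment in some environment;
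\item $\phi_U$ has no zeros in some environment;
\item $V$ has an exponential moment in every environment;
\item implication \eqref{eq:var} still holds when equality in law is weakened to agreement of the characteristic functions near the origin.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rmk:original}
The divisions in the original proof yield agreement near the origin, so case (iv) is what that proof establishes. Case (i) covers bounded observations and the Gaussian simulations of \citet{huang2026}. Case (ii) allows latent variables without a mean, such as independent Cauchy coordinates.
\end{remark}

\subsection{Necessity of the Correction}

\begin{example}[The printed theorem fails]\label{ex:counter}
Let $K=2$ and $p=q=\hat p=\hat q=L=1$. With the densities of Example~\ref{ex:classical}, take $W\sim g$ in both environments, $V^{(1)}\sim g$ and $V^{(2)}\sim\tilde g$, with $W\indep V$. Set
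\[
Z=(1,W,V),\qquad H=V,\qquad D=W+H+\epsilon_D,\qquad Y=\theta D+H+\epsilon_Y,
\]
where $\epsilon_D,\epsilon_Y$ are standard normal and independent of each other and of $(W,V)$. Then $W$ is a valid instrument, and Assumption~\ref{ass:poly} holds with $G=I_3$. Since $g\ne\tilde g$, Assumption~\ref{ass:var} holds with $\cS=\{\{1\}\}$. It also holds in its original form, as there is only one pair of distinct environments. Now let
\[
\men(z_0,w,v)=(w+v,\,v),\qquad \mde(x,y)=(1,\,x-y,\,y).
\]
The decoder is an injective polynomial of degree one, the code has a density, and \eqref{eq:rec} holds. By \eqref{eq:classical}, $\hW=W+V$ has characteristic function $\gamma^2$ in both environments, so \eqref{eq:inv} holds. Yet $\hW$ is not a function of $W$.

The failure reaches the causal estimate. The characteristic functions of $W$, $V^{(1)}$ and $V^{(2)}$ agree near zero, so these variables have a common variance $\sigma^2$. In either environment the instrumental variable estimand is
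\[
\frac{\cov(\hW,Y)}{\cov(\hW,D)}=\frac{2\theta\sigma^2+\sigma^2}{2\sigma^2}=\theta+\frac12 .
\]
\end{example}

The same construction works whenever (b) fails.

\begin{proposition}[Condition (b) cannot be weakened]\label{prop:necessary}
Fix $p\ge1$, a map $f$ satisfying Assumption~\ref{ass:poly}, and densities for $V^{(1)},\dots,V^{(K)}$ that violate (b). There are a density for $W$ and an autoencoder with $(\hat p,\hat q)=(p,q)$ such that $\mde$ is an injective polynomial of degree $L$, constraints \eqref{eq:rec} and \eqref{eq:inv} hold, and $\hW$ is not a function of $W$.
\end{proposition}

Thus (b) is necessary and sufficient for the conclusion of Theorem~\ref{thm:main} to hold for every density of $W$. In contrast, no condition on the law of $W$ alone repairs the printed theorem (Example~\ref{ex:three}).

\subsection{General Diffeomorphic Mixing}

\citet{huang2026} also state a result for diffeomorphic mixing, their Theorem~3.2. Its Assumption~3.4 replaces \eqref{eq:var} by the requirement that every $C^1$ map $h:\bbR^{p+q}\to\bbR^{\hat p}$ with $h(U^{(k_1)})\deq h(U^{(k_2)})$ be constant in $v_j$ for all $j\in S$. Applied to the first block of $\men\circ f$, this already says that $\hW$ depends only on $W$. Moreover, by the next proposition the requirement fails whenever some coordinate of $V$ has a continuous density in every environment. For these reasons we treat the polynomial theorem as the main result.

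\begin{proposition}[A smooth invariant exists]\label{prop:smooth}
If real random variables $T_1,T_2$ have continuous densities, there is a nonconstant $C^1$ function $h:\bbR\to\bbR$ with $h(T_1)\deq h(T_2)$.
\end{proposition}

For measurable $h$ this is a classical consequence of the convexity theorem of \citet{lyapunov1940}. We give an explicit $C^1$ choice.

\section{Discussion}

Identification under polynomial mixing rests on two facts about a scalar coordinate: the degree of its $L$th power is at most $L$, and its characteristic function factors across a modular pair. The second fact carries information only at frequencies where the unchanged factor is nonzero. The printed theorem fails because an environmental shift can be confined to the other frequencies.

\textbf{Limitations and Future Work.}
Like the original theorem, ours concerns population distributions and exact constraints. A finite-sample version would need quantitative lower bounds on the cancelled characteristic function and on the size of the shift. Example~\ref{ex:counter} does not satisfy the further constraint $\hW\indep\hV$ that \citet{huang2026} use to identify $V$. We have not determined whether that constraint makes the correction unnecessary.

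\appendix

\section{Additional Examples}

\begin{example}[A condition on $W$ is not enough]\label{ex:three}
Let $W\in\bbR$ have any density. In three environments, let $V\in\bbR^2$ be independent of $W$ and have independent coordinates with densities $(g,g)$, $(\tilde g,g)$ and $(g,\tilde g)$. Assumption~\ref{ass:var} holds, also in its original form, with $\cS=\{\{1\},\{2\}\}$. Take $Z=(1,W,V_1,V_2)$, $\hW=V_1+V_2$, $\hV=(W,V_2)$ and $\mde(x,y,z)=(1,y,x-z,z)$. Reconstruction is exact, and $\phi_{\hW}=\gamma^2$ in all three environments by \eqref{eq:classical}. Here $\hW$ is independent of $W$.
\end{example}

\begin{example}[A wide second block can absorb $W$]\label{ex:wide}
Let $K=2$, and let $W\sim\mathcal N(0,1)$ and $V^{(k)}\sim\mathcal N(0,k)$ be independent, so that (b) holds. Take $Z=(1,0,W,V)$, $\hW=0$, $\hV=(W,V)$ and $\mde(x,y,z)=(1,x,y,z)$. Both constraints hold and $\hat p=p=1$, but $A=0$.
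\end{example}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Degree.}
The coefficient matrix of $\mde$ has a left inverse. By \eqref{eq:rec}, every monomial of degree at most $L$ in $\hU$ is therefore a linear function of $Z=f(U)$, the same in all environments. In particular, each coordinate $X$ of $\hU$ satisfies $X=P(U)$ and $X^L=Q(U)$ for polynomials $P,Q$ of degree at most $L$. Since $U$ has a density and a nonzero polynomial vanishes only on a Lebesgue null set, $P^L=Q$. Hence $\deg P\le1$, that is,
\begin{equation}\label{eq:affine}
X=\alpha^\top W+\beta^\top V+c .
\end{equation}

\textbf{Cancellation.}
Let $X$ be a coordinate of $\hW$, and let $k_1,k_2$ be modular for $S$. Write $X=R+T$ with $T=(\beta^S)^\top V^S$. In both environments $W$, $V^S$ and $V^{-S}$ are mutually independent. The remainder $R$ is a function of $(W,V^{-S})$, so it is independent of $T$ and has the same law in both. By \eqref{eq:inv},
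\[
\phi_R\,\phi_{T^{(k_1)}}=\phi_X=\phi_R\,\phi_{T^{(k_2)}} .
\]
Under (a), apply this to each $S\in\cS$ and its pair. The function $\phi_X$, and hence $\phi_R$, is nonzero on a dense set. By continuity $\phi_{T^{(k_1)}}=\phi_{T^{(k_2)}}$ everywhere, so \eqref{eq:var} gives $\beta^S=0$. The sets $S$ cover $[q]$, so $\beta=0$. Under (b), take $S=[q]$ and all pairs. Since $\phi_R\ne0$ near the origin, again $\beta=0$. Thus $\hW=AW+a$.

\textbf{Dimension.}
Let $\hat p\ge p$. If $\hW$ has a density, then $A$ is onto, which forces $\hat p=p$ and $\ker A=\{0\}$. Suppose instead that $\hat q\le q$. By \eqref{eq:affine}, $\hU=\ell(U)$ for an affine map $\ell$. The polynomials $\mde\circ\ell$ and $f$ agree almost surely at $U$, hence everywhere, so $\ell$ is injective. It maps $\ker A\times\bbR^q$ into $\{a\}\times\bbR^{\hat q}$, so again $\ker A=\{0\}$. In both cases $A$ has a left inverse, and $\sigma(\hW)=\sigma(W)$.

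Let $\hat p<p$, so that $\ker A\neq\{0\}$. If $\sigma(\hW)=\sigma(W)$, then $W=\omega(AW+a)$ for a Borel map $\omega$. The set $\{w:w=\omega(Aw+a)\}$ meets each translate of $\ker A$ at most once, so it is Lebesgue null by Fubini's theorem. This is impossible because $W$ has a density. Hence $\sigma(\hW)\subsetneq\sigma(W)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
The degree step uses neither (a) nor (b). It shows that each coordinate $X$ of $\hW$ is linear in $Z$ and affine in $U$. In case (i), $X$ therefore has an exponential moment. Then $\phi_X$ is real analytic with $\phi_X(0)=1$, so it vanishes on no interval. In case (ii), $\phi_X(t)=e^{itc}\phi_U(t\alpha,t\beta)$ has no zeros. Both cases give (a).

In case (iii), the characteristic functions of the variables in \eqref{eq:var} are real analytic, so they agree everywhere if they agree near the origin. Thus (iii) implies (iv). In case (iv), suppose that the characteristic functions of the $\beta^\top V^{(k)}$ agree near the origin. For each $S\in\cS$ and its pair, divide near the origin by the common characteristic function of $(\beta^{-S})^\top V^{-S}$. Then (iv) gives $\beta^S=0$. Hence $\beta=0$, which is (b).
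\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Take $\beta\neq0$ violating (b), and rescale it so that the characteristic functions of the $\beta^\top V^{(k)}$ agree on $[-1,1]$. Let $W$ have independent coordinates with density $g$. Define the invertible linear map
\[
M(w,v)=(w_1+\beta^\top v,\,w_2,\dots,w_p,\,v).
\]
Put $\men=M\circ f^{-1}$ and $\mde=f\circ M^{-1}$, where $f^{-1}$ is a linear left inverse of $f$, which exists by Assumption~\ref{ass:poly}. Then \eqref{eq:rec} holds. An invertible linear substitution acts invertibly on the polynomials of degree at most $L$, so $\mde$ is an injective polynomial of degree $L$. The coordinates of $\hW$ are independent, and all but the first have density $g$. The first has characteristic function $\gamma\,\phi_{\beta^\top V^{(k)}}$, which does not depend on $k$ because $\gamma$ vanishes outside $[-1,1]$. So \eqref{eq:inv} holds. Finally, $\beta^\top V$ is nonconstant and independent of $W$, so $\hW$ is not a function of $W$.
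\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $F_1,F_2$ be the distribution functions. If they are equal, take $h(x)=x$. Otherwise take $h=F_1-F_2$. This function is $C^1$, is not identically zero and tends to zero at $\pm\infty$, so it is nonconstant. For $t\neq0$,
\[
\phi_{h(T_1)}(t)-\phi_{h(T_2)}(t)=\int e^{ith(x)}h'(x)\,dx=\Big[\frac{e^{ith(x)}}{it}\Big]_{x=-\infty}^{x=\infty}=0.\qedhere
\]
\end{proof}

\end{document}
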